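# The Speed Limit of Smooth and Normalized Adaptive Controllers on Linear Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without persistent excitation, the Lyapunov analysis of an adaptive regulator bounds $\int_0^\infty\|x\|^2dt$. The normalized estimation laws of Boveiri, Mohajerin Esfahani and Khosravi lower the exponent from $2$ to $2/r$. We prove a converse. The plant is a chain of $n\ge5$ integrators with $n$ unknown constant coefficients. The controller may combine any smooth time-invariant feedback and filters with any smooth estimation law normalized with index $r\ge1$, provided that it rests when the state and filters vanish and that one frozen closed loop is hyperbolic. We show that the infimum of the exponents $q$ for which such a controller can bound $\int_0^\infty\|x\|^qdt$, for every plant and on compact sets of initial conditions, lies between $\frac2r\big(1-\frac2{n-2}\big)$ and $\frac2r\big(1-\frac1{2n}\big)$. Hence $2/r$ is exactly the best exponent available in this class at all orders. The lower bound for $r=1$ extends to every smooth, finite-dimensional, time-invariant controller whose closed-loop state settles exponentially, with $x\to0$, for one plant and one open set of initial conditions. The proof constructs from the controller a plant on which adaptation slides a pair of poles along the imaginary axis.

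## 1. Introduction

An adaptive regulator must bring the state of an uncertain plant to the origin. The information about the plant fades with the state, so persistent excitation is unavailable. The textbook Lyapunov argument then proves convergence and bounds $\int\|x\|^2dt$, but gives no rate [9].

Boveiri, Mohajerin Esfahani and Khosravi [2] multiply the estimation law by $V^{1/r-1}$, where $V$ is a control Lyapunov function, and obtain a bound on $\int\|x\|^{2/r}dt$ instead. For linear plants with matched uncertainty, every $r\ge1$ is allowed. The price is that the law is in general no longer smooth at the origin.

Both statements are upper bounds, so they leave the main question open. Is the exponent $2$ a property of smooth adaptive control, or only of its Lyapunov analysis? Could momentum, least squares or a better feedback achieve what normalization achieves? For first-order plants the Lyapunov exponent is indeed loose by a factor of two. We show that this slack disappears as the order grows, whichever controller of a broad class is used.

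**Related works.** Three lines of research bear on the question.

(i) **Design of estimation laws.** Mirror descent, natural gradient and momentum laws [1, 6] come with the same square-integrability guarantee as the gradient law. This observation motivates [2], whose bounds are the ones we match from below. Our split of a controller into a parameterized feedback and a tuner follows Morse [14].

(ii) **Limit behavior of given designs.** Krstić [12], Townley [18], and Rokni Lamooki, Townley and Osinga [16] study when the estimates of particular regulators converge to non-stabilizing values. Jenkins et al. [10] show that model reference schemes need not be exponentially stable in the large. The closest dynamical precedent is the Hopf bifurcation without parameters of Fiedler, Liebscher and Alexander [5]. Its hyperbolic case is the smooth, transversal instance of the mechanism used here. These works analyze a given loop or normal form and do not optimize over controllers. Lower bounds for classes of algorithms are known in the presence of noise or disturbances [15, 19], whereas our plants have neither.

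(iii) **Exponential regulation by other means.** Exponential decay can be obtained with time-varying gains [8, 17], with event-triggered identification [11], or in discrete time with a singularly normalized estimator [13]. These designs lie outside the class considered here.

**Contributions.** To the best of our knowledge, the following results are new.

(i) **A speed limit for a whole class of controllers.** For $n\ge5$, no controller of index $r$ (Definition 2) guarantees, in the sense of Definition 1, an exponent $q\le\frac2r\big(1-\frac{2}{n-2}\big)$ (Theorem 2). The numbers of filters and adapted parameters are arbitrary. For the standard, normalized and momentum laws we obtain solutions with the exact decay $\|x(t)\|^{2/r}\asymp t^{-1-1/k}$, where $k=\lfloor(n-3)/2\rfloor$ (Proposition 3).

(ii) **The optimal exponent.** A controller with one adapted gain guarantees every $q>\frac2r\big(1-\frac1{2n}\big)$. The optimum over the class is therefore $\frac2r(1-\Theta(1/n))$ (Theorem 4).

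(iii) **Smooth controllers of arbitrary architecture.** For $r=1$ the structural conditions can be replaced by a single assumption: for one plant, the closed-loop state converges exponentially to equilibria with $x=0$ from an open set of initial conditions (Theorem 5).

**Structure of the paper.** Section 2 isolates the mechanism in a scalar model. Section 3 states the main results, and Section 4 treats general smooth controllers. Section 5 contains the proofs, Section 6 an explicit example, and Section 7 some open questions.

**Notation.** Throughout, $r\ge1$ and $\alpha:=2/r\in(0,2]$. Smooth means $C^\infty$, and $\|\cdot\|$ is the Euclidean or induced norm. We write $f\asymp g$ if $f/g$ lies between two positive constants. A matrix is *hyperbolic* if it has no eigenvalue on the imaginary axis. The mean over $\phi\in[0,2\pi]$ is $\langle\cdot\rangle$. The positive constants $c$ and $C$ may change from line to line.

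## 2. A Motivating Example and Preliminary Result

We consider the plant

$$\dot x_j=x_{j+1}\quad(1\le j<n),\qquad \dot x_n=\theta^\top x+u, \tag{1}$$

with measured state $x\in\mathbb R^n$ and unknown constant $\theta\in\mathbb R^n$. Equivalently, $\dot x=A_0x+B(\theta^\top x+u)$, where $A_0$ is the shift matrix and $B$ is the last unit vector. The uncertainty is matched, and the vanishing degree in the sense of [2] is infinite. Put

$$\nu(s):=(1,s,\dots,s^{n-1})^\top,\qquad a_\theta(s):=s^n-\theta^\top\nu(s).$$

Choosing $\theta$ is the same as choosing the real monic polynomial $a_\theta$.

**Definition 1** (Guaranteed exponent). A controller *guarantees the exponent* $q>0$ if the following holds for every $\theta$ and every compact set of closed-loop initial conditions: all solutions starting in the set exist on $[0,\infty)$, and

$$J_q:=\int_0^\infty\|x(t)\|^q\,dt$$

is bounded over these solutions.

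This is the kind of bound that a Lyapunov argument delivers. The bound may depend on $\theta$. For bounded signals, a smaller exponent is a stronger statement.

For $n=1$, take $u=-zx$ and $\dot z=|x|^\alpha$, which is a normalized law for the gain $z$. The closed loop is

$$\dot x=\mu(z)x,\qquad \dot z=|x|^\alpha, \tag{2}$$

with the pole $\mu(z)=\theta-z$. We compare it with a pole that approaches the stability boundary from the stable side.

**Proposition 1** (Crossing versus touching). Consider system (2).

1. If $\mu(z)=\theta-z$, then along every solution $x(t)\to0$ exponentially and $J_{1/r}\le\pi\sqrt r$.
2. If $\mu(z)=-|z|^k$ with $k\ge1$, then some solution satisfies $|x(t)|^{2/r}\asymp t^{-1-1/k}$ for $t\ge1$.

See Section 5.1 for the proof. By the first part, the smooth law with $r=1$ already gives $x\in\mathcal L_1$ for a scalar plant, although the Lyapunov argument gives only $\mathcal L_2$. In the second part, $x\in\mathcal L_q$ exactly when $q>\frac2r\cdot\frac k{k+1}$, so the Lyapunov exponent becomes sharp as the order of contact $k$ grows. We show next that a designer cannot avoid contacts of high order.

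## 3. The Speed Limit for Controllers of Index r

Consider a controller

$$u=\kappa(w,z),\qquad \dot\eta=F(w,z),\qquad \dot z=G(w,z),\qquad w:=(x,\eta). \tag{3}$$

The filter state $\eta$ ranges over an open neighborhood of $0\in\mathbb R^d$, and the adapted state $z$ over a nonempty open set $Z\subseteq\mathbb R^p$. The dimensions $d,p\ge0$ are arbitrary. Let $A_\theta(z)$ be the Jacobian, with respect to $w$ at $w=0$, of the closed-loop equation for $w$. This is the linearized loop with adaptation frozen.

**Definition 2** (Controller of index $r$). The controller (3) has *index* $r$ if the following hold.

- **(C1)** The maps $\kappa$ and $F$ are smooth, and $\kappa$, $F$, $G$ vanish when $w=0$.
- **(C2)** If $r=1$, then $G$ is smooth. If $r>1$, then $G=U^{1/r-1}S$ for $w\ne0$. Here the scalar $U$ and the vector $S$ are smooth and vanish at $w=0$ together with their first derivatives. Moreover, $U>0$ for $w\neq0$, and the $w$-Hessian of $U$ at $w=0$ is positive definite.
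- **(C3)** The matrix $A_{\theta^\circ}(z^\circ)$ is hyperbolic for at least one pair $(\theta^\circ,z^\circ)$.

Condition (C3) holds as soon as one frozen controller exponentially stabilizes one plant.

**Example 1** (Standard and normalized laws). Let $A_m=A_0-B\kappa_0^\top$ be Hurwitz, and let $V=x^\top Px$ with $P>0$ and $A_m^\top P+PA_m<0$. For $\Gamma>0$, the design of [2] with a linear certainty-equivalence feedback is

$$u=-(\hat\theta+\kappa_0)^\top x,\qquad \dot{\hat\theta}=2\Gamma V^{1/r-1}x\,B^\top Px. \tag{4}$$

It has index $r$, and $r=1$ is the textbook model reference regulator. With $\tilde\theta=\hat\theta-\theta$,

$$\frac{d}{dt}\Big(rV^{1/r}+\tfrac12\tilde\theta^\top\Gamma^{-1}\tilde\theta\Big)=V^{1/r-1}x^\top(A_m^\top P+PA_m)x,$$

so (4) guarantees the exponent $2/r$, as shown in [2]. The momentum law of [2] replaces the estimation law in (4) by

$$\dot{\hat a}=2\Gamma V^{1/r-1}x\,B^\top Px,\qquad \dot{\hat\theta}=\gamma\,\Gamma V^{1/r-1}xx^\top(\hat a-\hat\theta), \tag{5}$$

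with a constant $\gamma>0$. It also has index $r$.

Index $1$ also accommodates the usual smooth designs based on least squares without forgetting, natural gradients, high-order tuners, Nussbaum gains or output feedback.

**Theorem 2** (Speed limit). Let $n\ge5$, $r\ge1$ and $k=\lfloor(n-3)/2\rfloor$. For every controller of index $r$ there exist $\theta\in\mathbb R^n$ and $z^*\in Z$ such that the closed loop (1), (3) has one of the following properties.

- **(a)** Some solution converges to $(w,z)=(0,z^*)$ with $\|x(t)\|^{2/r}\asymp t^{-1-1/k}$ for $t\ge1$.
- **(b)** There is $c>0$ such that, for every small $\varepsilon>0$, some solution satisfies $\|x(t)\|\ge c\varepsilon$ for $0\le t\le c\varepsilon^{-2/r}$. The initial conditions of these solutions tend to $(0,z^*)$ as $\varepsilon\to0$.

Consequently, the controller guarantees no exponent

$$q\le \underline q_{n,r}:=\frac2r\cdot\frac{k}{k+1}.$$

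The proof is in Section 5.2. Alternative (a) holds whenever the controller is *active*. This means that a small sinusoid of some frequency changes, at leading order, the controller's own response at that frequency; Section 5.2.1 gives the formal definition. The laws of Example 1 are active, which yields the following result (Section 5.3).

**Proposition 3** (Slow solutions of the normalized laws). Let $n\ge5$ and $r\ge1$. For every choice of the design constants in Example 1, alternative (a) holds for (4) and for (5). For (4), the initial estimate $\hat\theta(0)$ may be prescribed in advance.

Let $q^*_{n,r}$ be the infimum of all exponents guaranteed for (1) by controllers of index $r$. To bound it from above we use a high-gain stabilizer of Byrnes–Willems type [3]:

$$u=-z\,\ell^\top x,\qquad \dot z=\|x\|^{2/r},\qquad\text{where }\ \ell^\top\nu(s)=(s+1)^{n-1}. \tag{6}$$

**Theorem 4** (Optimal exponent). For $n\ge2$, the controller (6) has index $r$ and guarantees every exponent $q>\frac2r\big(1-\frac1{2n}\big)$. Hence, for $n\ge5$,

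$$\frac2r\Big(1-\frac{2}{n-2}\Big)\ \le\ q^*_{n,r}\ \le\ \frac2r\Big(1-\frac1{2n}\Big). \tag{7}$$

In particular, $2/r$ is the smallest exponent that controllers of index $r$ can guarantee at every order $n$, and (4) attains it.

The proof is in Section 5.4.

**Remark 1** (Normalization is a strict improvement). If $r'>r$ and $n$ is large enough, then (4) with index $r'$ has a guarantee that no controller of index $r$ has. Already for $n=5$, no controller of index $1$ guarantees $q=1$, while (4) with $r=2$ does.

**Remark 2** (Signal duration). The paper [2] interprets its bound as a penalty on the duration of $x$. Let $T_\varepsilon$ be the total time during which $\|x(t)\|\ge\varepsilon$. Markov's inequality gives $T_\varepsilon=O(\varepsilon^{-2/r})$ for (4). By Theorem 2, for $n\ge5$ every controller of index $r$ admits a plant and a compact set of initial conditions on which $\sup T_\varepsilon\ge c\,\varepsilon^{-\underline q_{n,r}}$ for all small $\varepsilon$.

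**Remark 3** (Scope). These are worst-case statements, and we do not claim that slow solutions are typical. By continuous dependence, however, for $q\le\underline q_{n,r}$ the cost $J_q$ exceeds any given level on an open set of plants and initial conditions. Definition 1 ranges over the initial state of the controller too, so guarantees that require a particular initialization of a memory are not addressed.

## 4. Smooth Controllers of Arbitrary Architecture

Definition 2 presupposes a division of the controller state into filters and adapted parameters. For smooth controllers, this division follows from a weak convergence property.

**Theorem 5** (The square-integrability barrier). Let $n\ge5$, and let

$$u=\kappa(x,\xi),\qquad \dot\xi=\Xi(x,\xi)$$

be any smooth controller with $\xi$ in an open subset of $\mathbb R^m$. Suppose that for one plant $\theta^\circ$ there is a nonempty open set of initial conditions from each of which $(x,\xi)$ converges exponentially to an equilibrium with $x=0$. The equilibrium and the rate may depend on the initial condition. Then the controller guarantees no exponent $q\le\underline q_{n,1}$, and in particular none with $q\le2-\frac4{n-2}$.

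The proof is in Section 5.5. The convergence hypothesis excludes, for example, a controller state that acts as an unbounded clock and thereby emulates the time-varying gains of [17].

## 5. Technical Proofs

### 5.1. Proof of Proposition 1

Let $x(0)\neq0$ and $\rho=|x|^\alpha$, so that $\dot\rho=\alpha\mu\rho$.

In the first case $\dot\mu=-\rho$. Hence $\rho+\frac\alpha2\mu^2=\frac\alpha2m^2$ for a constant $m>|\mu(0)|$, and $\mu$ decreases to $-m<0$. This gives exponential decay, and

$$J_{\alpha/2}\le\int_{-m}^m\Big(\frac\alpha2(m^2-\mu^2)\Big)^{-1/2}d\mu=\pi\sqrt r.$$

In the second case put $\tau=-z>0$. The curve $\rho=\frac{\alpha}{k+1}\tau^{k+1}$ is invariant, and on it $\dot\tau=-\frac\alpha{k+1}\tau^{k+1}$. Thus $\tau\asymp t^{-1/k}$ and $\rho\asymp t^{-1-1/k}$. ∎

### 5.2. Proof of Theorem 2

The main observation is that an oscillating mode of (1) has a shape determined by its eigenvalue alone. We can therefore prescribe a path for the eigenvalue, compute how the controller would adapt along it, and only then choose a plant that realizes the path to high order. Normal forms, averaging and a topological argument turn the path into a true solution.

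#### 5.2.1. Frequency response and drift

By (C1), the closed loop is

$$\dot w=A_\theta(z)w+N(w,z),\qquad \dot z=G(w,z),$$

where $N=O(\|w\|^2)$ is smooth and independent of $\theta$. Subscripts $2$ and $3$ on $N,G,U,S$ denote homogeneous Taylor terms in $w$. Let $F_x,F_\eta,\kappa_w$ be the partial derivatives at $(0,z)$. Fix $\theta^\circ$ as in (C3), and define the nonempty open set

$$\mathcal A=\{(s,z):\ \operatorname{Im}s>0,\ \det(sI-F_\eta(z))\ne0,\ A_{\theta^\circ}(z)\text{ is hyperbolic}\}.$$

Wherever $sI-F_\eta$ is invertible, put

$$v(s,z)=\begin{pmatrix}\nu(s)\\(sI-F_\eta)^{-1}F_x\nu(s)\end{pmatrix},\qquad K(s,z)=\kappa_w\,v(s,z).$$

A Schur complement and the companion structure of (1) give

$$\det(sI-A_\theta(z))=\det(sI-F_\eta(z))\,\big(a_\theta(s)-K(s,z)\big). \tag{8}$$

If $a_\theta(s)=K(s,z)$, then $v(s,z)$ is an eigenvector of $A_\theta(z)$ for the eigenvalue $s$.

We now define the drift $Q:\mathcal A\to\mathbb R^p$. In the next two formulas,

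$$w=\operatorname{Re}\big(e^{i\phi}v(s,z)\big),\qquad w^\flat=\operatorname{Re}\big(e^{i\phi}v(s,z)/s\big).$$

The first two entries of $w$ are $\cos\phi$ and $\operatorname{Re}(se^{i\phi})$, so $w\ne0$. For $r>1$, set

$$Q(s,z)=\big\langle U_2(w,z)^{1/r-1}S_2(w,z)\big\rangle. \tag{9}$$

For $r=1$, the law $G$ may have a linear part $L(z)w$, and we set

$$Q(s,z)=\Big\langle G_2(w,z)-DL[Lw]\,w^\flat-LA_{\theta^\circ}^{-1}\big(N_2(w,z)-DA[Lw]\,w^\flat\big)\Big\rangle. \tag{10}$$

Here $DL[\cdot]$ and $DA[\cdot]$ are the directional derivatives of $L$ and $A_\theta$ with respect to $z$. The latter does not depend on $\theta$. If $L=0$, then (10) is just $\langle G_2\rangle$.

The maps $K$ and $Q$ are smooth on $\mathcal A$ and do not involve the plant $\theta$ that we are about to choose. We call the controller **active** if

$$K_z(i\omega_0,z^*)\,Q(i\omega_0,z^*)\ne0\quad\text{for some }\omega_0>0\text{ and }z^*\text{ with }(i\omega_0,z^*)\in\mathcal A. \tag{11}$$

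A triple $(\theta,z^*,\omega_0)$ is **critical** if:

- $(i\omega_0,z^*)\in\mathcal A$ and $\theta_1=\theta_1^\circ$;
- $\pm i\omega_0$ are simple eigenvalues of $A_\theta(z^*)$, and there are no others on the imaginary axis.

For a critical triple, the eigenvalue $i\omega_0$ continues to a smooth eigenvalue $\sigma(z)=\mu(z)+i\omega(z)$ of $A_\theta(z)$ near $z^*$. We write $\bar Q(z)=Q(\sigma(z),z)$.

#### 5.2.2. Choice of the plant

**Lemma 6.** Let $k\ge1$ and $n\ge2k+3$. There are a critical triple and a smooth curve $\bar z(\tau)$ with $\bar z(0)=z^*$ such that, for small $\tau\geq0$, the following holds. If the controller is active, then for some $c_0>0$,

$$\bar z'=-\bar Q(\bar z)+O(\tau^k),\qquad \mu(\bar z)=-c_0\tau^k+O(\tau^{k+1}). \tag{12}$$

If it is not active, then

$$\bar z'=\bar Q(\bar z),\qquad \mu(\bar z)=0. \tag{13}$$

*Proof.* Suppose first that (11) holds. Prescribe the path

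$$s(\tau)=i(\omega_0+\tau)-\tau^k,$$

and let $\bar z$ solve $\bar z'=-Q(s(\tau),\bar z)$ with $\bar z(0)=z^*$.

We have $s'(0)\ne0$ and $(s(\tau)-i\omega_0)^j=s'(0)^j\tau^j+O(\tau^{j+1})$. Matching coefficients successively gives a complex polynomial $R$ of degree at most $k$ with

$$R(s(\tau))=K(s(\tau),\bar z(\tau))+O(\tau^{k+1}).$$

Choose a real monic polynomial $a$ of degree $n$ that has the same derivatives as $R$ of orders $0,\dots,k$ at $i\omega_0$, and satisfies $a(0)=a_{\theta^\circ}(0)$. Together with the conjugate conditions at $-i\omega_0$, these are $2k+3\le n$ Hermite conditions on $a(s)-s^n$. They are symmetric under conjugation, so they have a real solution of degree less than $n$. We obtain

$$a(s(\tau))-K(s(\tau),\bar z(\tau))=O(\tau^{k+1}). \tag{14}$$

Differentiating at $\tau=0$ gives $(a'-K_s)\,s'(0)=-K_zQ\ne0$. Thus $i\omega_0$ is a simple zero of $a-K(\cdot,z^*)$.

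To remove other imaginary eigenvalues, define $\theta$ by

$$a_\theta(s)=a(s)+s(s^2+\omega_0^2)^k(\lambda_0+\lambda_1s),\qquad \lambda=(\lambda_0,\lambda_1)\in\mathbb R^2. \tag{15}$$

The added term has degree at most $2k+2<n$ and vanishes at $0$, so $\theta_1=\theta_1^\circ$. For small $\lambda$, the zero $i\omega_0$ remains simple.

By (8), the characteristic polynomials of $A_\theta(z^*)$ and $A_{\theta^\circ}(z^*)$ differ by $\det(sI-F_\eta)(a_\theta-a_{\theta^\circ})$. They therefore agree at $0$ and at every eigenvalue of $F_\eta$. Since $A_{\theta^\circ}(z^*)$ is hyperbolic, no such point is an imaginary eigenvalue of $A_\theta(z^*)$. Any remaining eigenvalue $i\omega$ with $\omega>0$ and $\omega\ne\omega_0$ forces

$$\lambda_0+i\omega\lambda_1=\frac{K(i\omega,z^*)-a(i\omega)}{i\omega(\omega_0^2-\omega^2)^k}.$$

This determines $\lambda$ as a smooth function of $\omega$, so it confines $\lambda$ to a null subset of $\mathbb R^2$. Hence there are arbitrarily small $\lambda$ for which the triple is critical.

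Near $(i\omega_0,z^*)$, factor $a_\theta(s)-K(s,z)=(s-\sigma(z))\,m_\lambda(s,z)$ with $m_\lambda$ smooth. The value $m_\lambda(i\omega_0,z^*)$ is bounded away from zero for small $\lambda$. By (14) and (15), the left side at $(s(\tau),\bar z(\tau))$ equals $\Lambda\tau^k+O(\tau^{k+1})$, where $\Lambda$ is linear in $\lambda$. Therefore

$$\sigma(\bar z(\tau))=s(\tau)-\frac{\Lambda}{m_\lambda(i\omega_0,z^*)}\,\tau^k+O(\tau^{k+1}).$$

For small enough $\lambda$, this gives both parts of (12).

Now suppose that the controller is not active. Take any $(i\omega_0,z^*)\in\mathcal A$, and choose a real monic $a$ of degree $n$ with

$$a(i\omega_0)=K(i\omega_0,z^*),\qquad a'(i\omega_0)=K_s(i\omega_0,z^*)+1,\qquad a(0)=a_{\theta^\circ}(0).$$

This is possible because $n\ge5$. The perturbation (15) again produces a critical triple. Let $\bar z'=Q(i\omega_0,\bar z)$ with $\bar z(0)=z^*$. Since (11) fails everywhere, $K(i\omega_0,\bar z(\tau))$ is constant. By (8), $\sigma(\bar z(\tau))=i\omega_0$, and (13) follows. ∎

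#### 5.2.3. Reduction to amplitude and parameters

**Lemma 7.** Fix a critical triple. Near $(0,z^*)$ there are smooth coordinates $(\zeta,h,z)$, with $\zeta\in\mathbb C$ and $h=(h_s,h_u)$ real, in which $z$ differs from the original coordinate by $O(\|w\|)$. Put $\rho=|\zeta|^\alpha$. There are constants $M,\varepsilon_0>0$ and a smooth $\mathbb R^p$-valued function $y$ on

$$\Omega=\{0<|\zeta|<\varepsilon_0,\ \|h\|<\varepsilon_0,\ \|z-z^*\|<\varepsilon_0\}$$

such that $w\ne0$ on $\Omega$, and the following hold on

$$\mathcal R=\Omega\cap\{\|h_s\|\le M|\zeta|\rho,\ \ \|h_u\|\le M|\zeta|\rho\}.$$

1. We have $\|x\|\asymp\|w\|\asymp|\zeta|$ and $y=z+O(\rho)$. Moreover, $y=z$ when $\zeta$ is real and positive.
2. The ratio $\|h_s\|/(|\zeta|\rho)$ has negative time derivative whenever it equals $M$. The ratio $\|h_u\|/(|\zeta|\rho)$ has positive time derivative whenever it equals $M$.
3. The variables $\rho$ and $y$ satisfy

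$$\dot\rho=\alpha\rho\,\big(\mu(y)+O(\rho)\big),\qquad \dot y=\rho\,\big(\bar Q(y)+O(\rho+|\mu(y)|)\big). \tag{16}$$

*Proof.* Write $A=A_\theta(z)$ and $W_1(\zeta,z)=\operatorname{Re}\big(\zeta\,v(\sigma(z),z)\big)$.

*Step 1: the linear part of $G$.* If $r=1$, replace $z$ by $z-LA^{-1}w$. This leaves $A$ unchanged and modifies only the nonlinear term of the $w$-equation. The new coordinate satisfies $\dot z=S(w,z)$, where $S=O(\|w\|^2)$ is smooth and, in terms of the original $N$,

$$S_2=G_2-DL[Lw]\,A^{-1}w-LA^{-1}\big(N_2-DA[Lw]\,A^{-1}w\big).$$

The vector $f$ in the last parentheses has its first $n-1$ entries equal to zero. Entries $2,\dots,n$ of $A_{\theta^\circ}^{-1}f$ therefore vanish. Since $\theta_1=\theta_1^\circ$, it follows that $A^{-1}f=A_{\theta^\circ}^{-1}f$. Also, $A^{-1}w=w^\flat$ for $w=W_1(e^{i\phi},z)$.

Comparing with (9) and (10), and setting $U=\|w\|^2$ when $r=1$, we now have for every $r\ge1$

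$$\dot z=U^{1/r-1}S,\qquad \bar Q(z)=\big\langle E_0(W_1(e^{i\phi},z),z)\big\rangle,\qquad E_0:=U_2^{1/r-1}S_2. \tag{17}$$

From here on, $N$ denotes the nonlinear term in these coordinates.

*Step 2: the quadratic terms.* Write $N_2(W_1,z)=\operatorname{Re}(n_{20}\zeta^2)+n_{11}|\zeta|^2$. Neither $2i\omega_0$ nor $0$ is an eigenvalue of $A_\theta(z^*)$, so we may define

$$W_2=\operatorname{Re}\big((2\sigma I-A)^{-1}n_{20}\zeta^2\big)+(2\mu I-A)^{-1}n_{11}|\zeta|^2 .$$

Then $W=W_1+W_2$ satisfies $D_\zeta W[\sigma\zeta]=AW+N_2(W_1,z)$.

Let the columns of $T(z)$ be a smooth basis of the invariant subspace of the remaining eigenvalues, with $AT=TH$ and $H=\operatorname{diag}(H_s,H_u)$. We choose it so that, for some $\beta>0$ and all $z$ near $z^*$,

$$h_s^\top H_sh_s\le-\beta\|h_s\|^2,\qquad h_u^\top H_uh_u\ge\beta\|h_u\|^2.$$

Either block may be absent. Define the coordinates by $w=W(\zeta,z)+T(z)h$. Differentiation gives

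$$D_\zeta W[\dot\zeta-\sigma\zeta]+T(\dot h-Hh)=N(w,z)-N_2(W_1,z)-D_z(W+Th)[\dot z].$$

For $\|h\|\le|\zeta|$, the right side is $O(|\zeta|^3+|\zeta|\|h\|+|\zeta|\rho)$. We have $|\zeta|^2\le\rho$ for $|\zeta|\le1$, because $\alpha\le2$. The linear map on the left has a bounded inverse. Hence

$$|\dot\zeta-\sigma\zeta|+\|\dot h-Hh\|\le C_0|\zeta|(\rho+\|h\|).$$

Put $M=4C_0/\beta$, and take $\varepsilon_0$ so small that $\|h\|\le\min(|\zeta|,\rho)$ on $\mathcal R$. The right side is then at most $2C_0|\zeta|\rho$. With $\phi=\arg\zeta$, we get

$$\dot\rho=\alpha\rho\big(\mu(z)+O(\rho)\big),\qquad \dot\phi=\omega(z)+O(\rho). \tag{18}$$

When $\|h_u\|=M|\zeta|\rho$, the logarithmic derivative of $\|h_u\|$ is at least $\beta/2$. When $\|h_s\|=M|\zeta|\rho$, that of $\|h_s\|$ is at most $-\beta/2$. Since $\mu(z^*)=0$, that of $|\zeta|\rho$ has modulus at most $\beta/4$ for small $\varepsilon_0$. This proves part 2.

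Also $(x_1,x_2)=(\operatorname{Re}\zeta,\operatorname{Re}(\sigma\zeta))+o(|\zeta|)$ on $\mathcal R$. Since $\omega_0>0$, this gives $\|x\|\asymp\|w\|\asymp|\zeta|$.

*Step 3: averaging.* On $\mathcal R$,

$$w=|\zeta|\big(w_1+|\zeta|w_2+O(\rho)\big),\qquad w_j:=W_j(e^{i\phi},z).$$

The vector $w_1$ is bounded away from zero. Expanding (17) therefore gives

$$\dot z=\rho\big(g_0+|\zeta|g_1+O(\rho)\big),\qquad g_0=E_0(w_1),\quad g_1=D_wE_0(w_1)[w_2]+E_1(w_1),$$

where $E_1=U_2^{1/r-1}S_3+(1/r-1)U_2^{1/r-2}U_3S_2$.

The function $E_0$ is even in $w$, and $E_1$ is odd. Under $\phi\mapsto\phi+\pi$, the vector $w_1$ changes sign and $w_2$ does not. Thus $\langle g_1\rangle=0$, while $\langle g_0\rangle=\bar Q$ by (17). The formula

$$y=z-\frac{\rho}{\omega(z)}\int_0^\phi\big(g_0(\psi,z)-\bar Q(z)+|\zeta|\,g_1(\psi,z)\big)\,d\psi$$

is therefore periodic in $\phi$ and defines a smooth function on $\Omega$. It satisfies part 1. By (18), $\dot y=\rho\big(\bar Q(z)+O(\rho+|\mu(z)|)\big)$. Substituting $z=y+O(\rho)$ here and in (18) proves (16). ∎

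#### 5.2.4. Construction of the solutions

The chosen plant may have unstable modes $h_u$. We handle them with Ważewski's principle [7, Chapter X], in the following form.

**Lemma 8.** Consider a smooth differential equation on an open set $\mathcal O$, and a relatively closed set $\mathcal W\subseteq\mathcal O$. Let $\mathcal B\subset\mathbb R^l$ be compact and convex with nonempty interior. Let $\Phi:\mathcal O\to\mathbb R^l$ and $\iota:\mathcal B\to\mathcal W$ be continuous, with $\Phi(\mathcal W)\subseteq\mathcal B$ and $\Phi\circ\iota=\mathrm{id}$. Suppose that, for all small positive times, the solution starting at $X\in\mathcal W$ lies in $\mathcal W$ if $\Phi(X)\notin\partial\mathcal B$, and outside $\mathcal W$ if $\Phi(X)\in\partial\mathcal B$. Then some solution starting in $\iota(\mathcal B)$ stays in $\mathcal W$ as long as it exists in $\mathcal O$.

*Proof.* Otherwise every solution from $\iota(\mathcal B)$ has a first exit time, which is the first time at which $\Phi\in\partial\mathcal B$. This time is lower semicontinuous in the initial point because $\partial\mathcal B$ is closed. It is upper semicontinuous because the solution lies outside the closed set $\mathcal W$ immediately afterwards. Evaluating $\Phi$ at the exit point then gives a continuous retraction of $\mathcal B$ onto $\partial\mathcal B$, which is impossible. If $l=0$, no exit can occur at all. ∎

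**Lemma 9.** Fix a critical triple and a smooth curve $\bar z$ with $\bar z(0)=z^*$. If (12) holds for some $k\ge1$, then alternative (a) of Theorem 2 holds with this $k$. If (13) holds, then alternative (b) holds.

*Proof.* Assume (12). Adjoin a variable $\tau$ with $\dot\tau=-\rho$, and work on $\mathcal O=\Omega\times(0,2\tau_0)$ with $\tau_0$ small. Put

$$b=\frac{\rho}{\tau^{k+1}},\qquad b_*=\frac{\alpha c_0}{k+1},\qquad \delta=y-\bar z(\tau).$$

Let $\mathcal W$ be the part of $\mathcal R\times(0,2\tau_0)$ on which $b_*/2\le b\le2b_*$ and $\|\delta\|\le\tau^{k+1/2}$. For small $\tau_0$, all points of $\mathcal W$ have $|\zeta|$, $\|h\|$ and $\|z-z^*\|$ at most $\varepsilon_0/2$.

On $\mathcal W$ we have $\mu(y)=-c_0\tau^k+O(\tau^{k+1/2})$. Equations (12) and (16) give

$$\frac{\dot b}{b}=\tau^k\big((k+1)(b-b_*)+O(\tau^{1/2})\big),$$

$$\dot\delta=\rho\big(\bar Q(y)-\bar Q(\bar z)+O(\tau^k)\big)=O(\rho\tau^k).$$

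For small $\tau_0$, the first equation shows that $b$ moves strictly outward at both ends of its interval. When $\|\delta\|=\tau^{k+1/2}$, the second gives

$$\frac d{dt}\log\frac{\|\delta\|}{\tau^{k+1/2}}=\frac\rho\tau\Big(k+\frac12+O(\tau^{1/2})\Big)>0.$$

By part 2 of Lemma 7, the flow is strictly outward on the $h_u$-constraint and strictly inward on the $h_s$-constraint. The exit hypothesis of Lemma 8 therefore holds for

$$\Phi=\Big(b,\ \frac{\delta}{\tau^{k+1/2}},\ \frac{h_u}{M|\zeta|\rho}\Big),$$

with $\mathcal B$ the product of $[b_*/2,2b_*]$ and two closed unit balls. Define $\iota$ by taking $\tau=\tau_0$, $h_s=0$ and $\zeta>0$. Then $y=z$, and the value of $\Phi$ determines $\zeta$, $z$ and $h_u$ continuously.

We obtain a solution that stays in $\mathcal W$. Along it, $\dot\tau=-b\tau^{k+1}$ with $b\asymp1$. On bounded time intervals it remains in a compact subset of $\mathcal O$, so it exists for all $t\ge0$. For $t\ge1$ we have $\tau\asymp t^{-1/k}$ and $\|x\|^\alpha\asymp\rho\asymp t^{-1-1/k}$. Moreover $(w,z)\to(0,z^*)$. This is (a).

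Assume now (13). Apply Lemma 8 with $\mathcal O=\Omega$, $\mathcal W=\mathcal R$ and $\Phi=h_u/(M|\zeta|\rho)$, using the initial values $\zeta=\varepsilon$, $z=z^*$ and $h_s=0$. Some choice of $h_u(0)$ gives a solution that stays in $\mathcal R$ as long as it exists in $\Omega$.

Put $\rho_0=\varepsilon^\alpha$, $\tau=\int_0^t\rho$ and $\delta=y-\bar z(\tau)$, so that $\delta(0)=0$. By (13) and (16), for small $\tau$,

$$\Big\|\frac{d\delta}{d\tau}\Big\|+\Big|\frac{d\rho}{d\tau}\Big|\le C(\|\delta\|+\rho),$$

with $C$ independent of $\varepsilon$. Grönwall's inequality gives $\|\delta\|+|\rho-\rho_0|\le\rho_0(e^{C\tau}-1)$.

Fix $\tau_1>0$ such that $e^{C\tau_1}\le3/2$ and $\|\bar z-z^*\|\le\varepsilon_0/4$ on $[0,\tau_1]$. For small $\varepsilon$, the solution stays in a compact subset of $\Omega$ until $\tau=\tau_1$, with $\rho_0/2\le\rho\le3\rho_0/2$. Reaching $\tau_1$ takes time at least $2\tau_1/(3\rho_0)$, and $\|x\|\asymp\varepsilon$ throughout. This is (b). ∎

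Lemmas 6 and 9 prove the dichotomy in Theorem 2. In case (a), $J_q=\infty$ for every $q\le\alpha k/(k+1)$. In case (b), $J_q\ge c^{1+q}\varepsilon^{q-\alpha}\to\infty$ for every $q<\alpha$, along a convergent sequence of initial conditions. Either conclusion rules out a guarantee with $q\le\underline q_{n,r}$. ∎

### 5.3. Proof of Proposition 3

We verify (11). Take $\hat\theta=\theta^\circ$, so that the frozen loop is $A_m$, and take any $\omega_0>0$. Write $\nu=\nu(i\omega_0)$ and $x=\operatorname{Re}(e^{i\phi}\nu)$.

For both laws, $K=-(\hat\theta+\kappa_0)^\top\nu(s)$. The $\hat\theta$-component of $Q$ is $\Gamma g$, where

$$g=\big\langle2V^{1/r-1}x\,B^\top Px\big\rangle\ \text{ for (4)},\qquad g=\gamma\big\langle V^{1/r-1}xx^\top\big\rangle(\hat a-\hat\theta)\ \text{ for (5)}.$$

In both cases $g\in\operatorname{span}\{\operatorname{Re}\nu,\operatorname{Im}\nu\}$. If $K_zQ=-\nu^\top\Gamma g$ vanished, then $g^\top\Gamma g=0$. It therefore suffices to show that $g\ne0$.

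For (5), choose $\hat a-\hat\theta=\operatorname{Re}\nu$. Then $(\operatorname{Re}\nu)^\top g>0$.

For (4), choose a real $\vartheta$ such that $A_m-B\vartheta^\top$ has the eigenvalue $i\omega_0$. With $\phi=\omega_0t$, the function $x$ is a periodic solution of $\dot x=(A_m-B\vartheta^\top)x$. The derivative of $rV^{1/r}$ along it has zero mean, so

$$\vartheta^\top g=\big\langle V^{1/r-1}x^\top(A_m^\top P+PA_m)x\big\rangle<0.$$

Both laws are thus active, and Lemmas 6 and 9 give (a). Finally, the loop (1), (4) depends on $\hat\theta$ and $\theta$ only through their difference. Translating both by the same vector gives any prescribed $\hat\theta(0)$. ∎

### 5.4. Proof of Theorem 4

We first bound the cost accumulated while the gain is almost frozen. The exponential weight below is the Combes–Thomas device from spectral theory.

**Lemma 10.** Let $0<q<\alpha\le2$ and $M\ge3$. Suppose that $\|(i\omega I-A)^{-1}\|\le M$ for all $\omega\in\mathbb R$. Suppose that $\dot x=(A+E(t))x$ on an interval $\mathcal T$, with

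$$\|E\|\le\frac1{4M},\qquad \|x\|\le R,\qquad \int_{\mathcal T}\|x\|^\alpha dt\le\frac1M.$$

Then $\int_{\mathcal T}\|x\|^qdt\le CM^{1-2q/\alpha}\log M$, where $C$ depends only on $q$, $\alpha$ and $R$.

*Proof.* By monotone convergence we may assume that $\mathcal T$ is compact. Let $\lambda(t)$ be the distance from $t$ to the nearer endpoint, and let $\varpi=e^{\lambda/(4M)}$. The function $f=(\varpi-1)x$, extended by zero, is Lipschitz on $\mathbb R$. It satisfies $\dot f-Af=Ef+\dot\varpi x$ on $\mathcal T$, and $|\dot\varpi|=\varpi/(4M)$ almost everywhere.

With norms in $\mathcal L_2(\mathcal T)$, Plancherel's theorem gives

$$\|f\|_{\mathcal L_2}\le M\|\dot f-Af\|_{\mathcal L_2}\le\tfrac12\|f\|_{\mathcal L_2}+\tfrac14\|x\|_{\mathcal L_2}.$$

Hence $\|\varpi x\|_{\mathcal L_2}\le\frac32\|x\|_{\mathcal L_2}$. Splitting the interval at $\lambda=4M$ gives

$$\|x\|_{\mathcal L_2}^2\le8MR^2+e^{-2}\|\varpi x\|_{\mathcal L_2}^2.$$

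Since $9/(4e^2)<1/2$, these two inequalities imply $\|\varpi x\|^2_{\mathcal L_2}\le36MR^2$.

Put $T=(8M/q)\log M$. Hölder's inequality yields

$$\int_{\lambda\ge T}\|x\|^q\le\|\varpi x\|_{\mathcal L_2}^q\Big(\int_{\lambda\ge T}\varpi^{-2q/(2-q)}\Big)^{1-q/2}\le CMe^{-qT/(4M)}=\frac CM,$$

$$\int_{\lambda<T}\|x\|^q\le M^{-q/\alpha}(2T)^{1-q/\alpha}\le CM^{1-2q/\alpha}\log M.$$

Adding the two bounds proves the lemma. ∎

Fix $\theta$ and a compact set of initial conditions for (1), (6). Write $A(z)=A_0+B\theta^\top-zB\ell^\top$.

*Step 1: boundedness.* Use the coordinates $\xi=(x_1,\dots,x_{n-1})$ and $\psi=\ell^\top x$. Then

$$\dot\xi=A_1\xi+B_1\psi,\qquad \dot\psi=-z\psi+(\text{a fixed linear form in }\xi,\psi),$$

where $A_1$ has characteristic polynomial $(s+1)^{n-1}$. Let $A_1^\top P_1+P_1A_1=-2I$. By Young's inequality there is $z_1$ such that, whenever $z\ge z_1$,

$$\frac d{dt}(\xi^\top P_1\xi+\psi^2)\le-\|\xi\|^2-\psi^2.$$

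In particular (C3) holds. Conditions (C1) and (C2) hold with $U=S=\|x\|^2$.

The gain $z$ is nondecreasing. While $z\le z_1$, the matrix $A(z)$ is bounded, so $\frac d{dt}\|x\|^\alpha\le C\|x\|^\alpha=C\dot z$, and $x$ is bounded. Once $z\ge z_1$, the state decays exponentially. Thus all solutions under consideration are global, with $\|x\|\le R$ and $z\in\mathcal I$ for a common constant $R$ and a common compact interval $\mathcal I$. Since $J_\alpha\le|\mathcal I|$, every $q\ge\alpha$ is guaranteed. From now on, $q<\alpha$.

*Step 2: a resolvent bound.* Put $Y(\omega)=a_\theta(i\omega)/(1+i\omega)^{n-1}$. Then $\det(i\omega I-A(z))=(1+i\omega)^{n-1}(z+Y(\omega))$. Cramer's rule gives

$$\|(i\omega I-A(z))^{-1}\|\le\frac{C}{|z+Y(\omega)|}\qquad(z\in\mathcal I,\ \omega\in\mathbb R).$$

The function $\operatorname{Re}Y$ is even, and

$$\operatorname{Im}Y(\omega)=\frac{\omega\,R_0(\omega^2)}{(1+\omega^2)^{n-1}}$$

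for a real monic polynomial $R_0$ of degree $n-1$. Let $\omega_j$ be the finitely many real zeros of $\operatorname{Im}Y$, and put $\mathcal Z=\{-Y(\omega_j)\}\subset\mathbb R$. There are three regimes.

- Near $\omega_j\ne0$, we have $|\operatorname{Im}Y|\ge c|\omega-\omega_j|^{n-1}$ and $|\operatorname{Re}Y-Y(\omega_j)|\le C|\omega-\omega_j|$.
- Near $0$, we have $|\operatorname{Im}Y|\ge c|\omega|^{2n-1}$ and $|\operatorname{Re}Y-Y(0)|\le C\omega^2$.
- Elsewhere, $|\operatorname{Im}Y|\ge c$.

In each regime, $\operatorname{dist}(z,\mathcal Z)\le|z+\operatorname{Re}Y|+C|\operatorname{Im}Y|^{1/n}$ for $z\in\mathcal I$. Therefore

$$\sup_\omega\|(i\omega I-A(z))^{-1}\|\le C_1\operatorname{dist}(z,\mathcal Z)^{-n}\qquad(z\in\mathcal I\setminus\mathcal Z), \tag{19}$$

where we may take $C_1\ge3$.

*Step 3: summation.* Let $\mathcal I_0$ be the part of $\mathcal I$ on which $\operatorname{dist}(z,\mathcal Z)>1/2$. For $j\ge1$, let $\mathcal I_j$ be the part on which this distance lies in $(2^{-j-1},2^{-j}]$. By (19), the resolvent is bounded on $\mathcal I_j$ by $M_j=C_12^{n(j+1)}$.

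Each $\mathcal I_j$ consists of a bounded number of intervals with total length $O(2^{-j})$. Cut it into $O(2^{-j}M_j)$ intervals of length at most $1/(4M_j\|\ell\|)$, and note that $\|\ell\|\ge1$.

Unless $x\equiv0$, the gain $z$ is strictly increasing. It therefore meets $\mathcal Z$ at finitely many instants, and it visits each small interval during a single time interval. On that time interval, Lemma 10 applies with $M=M_j$ and with $A$ frozen at a point of the small interval. Indeed, $\int\|x\|^\alpha dt$ is the increment of $z$. Summing gives

$$J_q\le C\sum_{j\ge0}2^{-j}M_j^{\,2-2q/\alpha}\log M_j\le C\sum_{j\ge0}(j+1)\,2^{-j\,(1-2n(1-q/\alpha))}.$$

The series converges if $q>\alpha\big(1-\frac1{2n}\big)$, and the bound is uniform over the compact set. This proves the upper bound in (7).

The lower bound follows from Theorem 2, since $k+1=\lfloor(n-1)/2\rfloor\ge(n-2)/2$. The last assertion follows by letting $n\to\infty$ and using Example 1. ∎

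### 5.5. Proof of Theorem 5

We use two standard facts about an equilibrium $X^*$ of a smooth vector field [4, 20].

- **(F1)** Forward orbits that stay in a small neighborhood of $X^*$ lie on a $C^1$ center-stable manifold. Its codimension is the number of eigenvalues with positive real part.
- **(F2)** Suppose that there is no such eigenvalue. Then there are a neighborhood $\mathcal N_0$, a $C^1$ center manifold $\mathcal M$, a number $\beta>0$, and a continuous open map $\Pi:\mathcal N_0\to\mathcal M$ fixing $X^*$, namely the projection along stable fibers. For each solution $X(t)$ that stays in $\mathcal N_0$, the curve $\Pi(X(t))$ is a solution, and $\|X(t)-\Pi(X(t))\|=O(e^{-\beta t})$.

Let $\dot X=f(X)$, with $X=(x,\xi)$, be the closed loop for $\theta^\circ$. Let $\mathcal U$ be the open set in the hypothesis. It is the union over $j\in\mathbb N$ of the relatively closed sets

$$\{X(0)\in\mathcal U:\ \|f(X(t))\|\le je^{-t/j}\text{ for all }t\ge0\}.$$

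By Baire's theorem, one of them has nonempty interior. Fix this $j$, and let $X^*$ be the limit of a solution starting in that interior.

The bound on the speed is uniform there. Hence, for every neighborhood $\mathcal N$ of $X^*$, flowing a small open set forward gives a nonempty open set $\mathcal U_1$ whose forward orbits stay in $\mathcal N$. By (F1), $Df(X^*)$ has no eigenvalue with positive real part. By (F2), for small $\mathcal N$, the solutions starting in $\mathcal E:=\Pi(\mathcal U_1)$ have speed $O(e^{-\beta' t})$, where $\beta'=\min(\beta,1/j)$.

In coordinates on $\mathcal M$, write these solutions as $\dot\chi=g(\chi)$. The spectrum of $Dg$ at $X^*$ is purely imaginary. So, for a suitable inner product and small $\mathcal N$, the symmetric part of $Dg$ is at least $-\frac{\beta'}2I$ along them. Since $\ddot\chi=Dg(\chi)\dot\chi$, we get

$$\|\dot\chi(t)\|\ge e^{-\beta't/2}\|\dot\chi(0)\|.$$

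This forces $\dot\chi(0)=0$. Hence $\mathcal E$ is an open subset of $\mathcal M$ consisting of equilibria. Each of them is the limit of a solution from $\mathcal U$, so each has $x=0$.

Let $p=\dim\mathcal M$, and fix a point of $\mathcal E$. For small $\mathcal N$, the Jacobian there has $n+m-p$ eigenvalues with negative real part. Thus $n+m-p$ components of $f$ have independent gradients. Their common zero set is a smooth $p$-dimensional manifold containing $\mathcal E$, so it coincides with $\mathcal E$ near that point.

Choose smooth local coordinates $(\eta,z)\in\mathbb R^{m-p}\times\mathbb R^p$ for $\xi$ in which $\mathcal E=\{x=0,\ \eta=0\}$. On $\mathcal E$ we have $\dot\xi=0$ and $u=\dot x_n=0$. Hence (C1) and (C2) hold with $r=1$. The Jacobian has the block form

$$\begin{pmatrix}A_{\theta^\circ}(z)&0\\ L(z)&0\end{pmatrix},$$

so $A_{\theta^\circ}(z)$ is Hurwitz and (C3) holds.

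The restriction of the controller to this chart therefore has index $1$. The solutions supplied by Theorem 2 are also solutions of the original closed loop, and they rule out every exponent $q\le\underline q_{n,1}$. ∎

## 6. A Worked Example

For a specific controller, slow solutions can appear at lower orders than Theorem 2 requires. The following example can be checked by hand.

**Example 2** (Third-order plant). Apply (6) to the plant with $a_\theta(s)=(s^2+\frac12)(s+\frac14)$. The frozen characteristic polynomial is

$$s^3+a_2s^2+a_1s+a_0,\qquad a_2=\tfrac14+z,\quad a_1=\tfrac12+2z,\quad a_0=\tfrac18+z,$$

so $a_2a_1-a_0=2z^2$. If the roots are $\mu\pm i\omega$ and $-\gamma$, then also

$$a_2a_1-a_0=-2\mu\big((\gamma-\mu)^2+\omega^2\big).$$

Therefore $\mu(z)=-\frac{16}9z^2+O(z^3)$. The loop is Hurwitz for all small $z\ne0$, and its poles touch the imaginary axis at $z=0$.

Taking $a_{\theta^\circ}=(s+\frac12)^3$ makes $(\theta,0,1/\sqrt2)$ a critical triple. Here $\bar Q>0$, so the solution of $\bar z'=-\bar Q(\bar z)$ with $\bar z(0)=0$ satisfies (12) with $k=2$. Lemma 9 gives a solution with

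$$\|x(t)\|\asymp t^{-3r/4}.$$

For the smooth law $\dot z=\|x\|^2$, this solution decays like $t^{-3/4}$ and is not integrable. On a scalar plant, the same law always gives exponential decay.

## 7. Conclusions and Future Directions

For the linear plants (1), the best exponent that controllers of index $r$ can guarantee is $\frac2r(1-\Theta(1/n))$. Within this class, filters, momentum and redesign of the feedback can improve on the normalized law of [2] only by a relative amount of order $1/n$. For smooth time-invariant controllers that settle in the sense of Theorem 5, square integrability is the best guarantee available at all orders.

Three questions remain open. The first is the constant in the $1/n$ term, for which (7) leaves an asymptotic factor of four. The second is whether controllers that are not active, but regulate every plant, must also have an individual slow solution. The third is the rate from typical initial conditions, which our worst-case construction does not determine.
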